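\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal M}
\newcommand{\va}{\mathbf a}
\newcommand{\vm}{\mathbf m}
\newcommand{\vx}{\mathbf x}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\Ropt}{R^{\mathrm{opt}}}
\newcommand{\Jopt}{J_R^{\mathrm{opt}}}
\newcommand{\dm}{\,\mathrm d\mathbf m}
\newcommand{\divM}{\operatorname{div}_{\mathcal M}}
\newcommand{\gradM}{\nabla_{\!\mathcal M}}

\title{Denoising as Retraction:\\ A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The denoising map of a flow policy can stand in for the nearest-point
projection onto the manifold of its training actions.
\citet{retraq} justify this for a compact $C^4$ manifold with a positive $C^2$
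density. They show that, at noise level $\sigma$, the ideal denoiser and its
Jacobian are within $O(\sigma^2)$ of the projection and its derivative,
uniformly on every tube narrower than the reach.
Their proof expands a Laplace integral in local coordinates.
We prove the same theorem, under the same hypotheses, without an expansion.
For a suitably normalized Gaussian kernel, a derivative in the observation is
exactly a derivative along the manifold, in a direction that does not depend on
$\sigma$. Integration by parts and a crude tail bound then give both estimates
at once. The proof needs no charts, curvature, or Gaussian moments, and with
more smoothness it applies to derivatives of every order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative model trained on low-dimensional data carries information about
the geometry of that data. When the noise is small, its denoiser sends a point
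to roughly the nearest point of the data manifold, and the denoiser's Jacobian
discards normal directions. These two operations suffice for Riemannian
optimization over a manifold known only through
samples~\citep{landingscore}. The RetraQ method of \citet{retraq} uses them to
keep critic-guided actions close to the behavior data of a flow policy.

The main theorem behind RetraQ~\citep[Proposition~3]{retraq} compares the ideal
denoiser $\Ropt$ and its Jacobian $\Jopt$ with the projection $\Pi$:
\begin{equation}
    \|\Ropt(\va)-\Pi(\va)\|\le C\sigma^2,
    \qquad
    \|\Jopt(\va)-\mathrm D\Pi(\va)\|\le C\sigma^2,
    \label{eq:main}
\end{equation}
for all $\va$ in a tube around the manifold.

The second bound is the delicate one. The Jacobian is the posterior covariance
divided by $\sigma^2$, so a direct proof must compute that covariance up to an
error $O(\sigma^4)$. This means expanding the manifold, the density, and the
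exponent, checking that the odd terms cancel, and recognizing the leading term
as $\mathrm D\Pi$ through a curvature formula.

We avoid computing the covariance. The two errors in Eq.~\eqref{eq:main} are
$\sigma^2$ times the gradient and the Hessian of one scalar function, $\log W$.
It is therefore enough to show that differentiating the integral $W$ costs no
negative power of $\sigma$, and we obtain this from the divergence theorem.

This paper contributes:
\begin{itemize}
\item \textbf{An exact transport identity.}
We give explicit tangent vector fields, independent of $\sigma$, that turn
derivatives of the kernel in the observation into derivatives along the manifold
(Proposition~\ref{prop:transport}).

\item \textbf{A short proof at full strength.}
We deduce Eq.~\eqref{eq:main} with the smoothness assumptions, the tube, and
the rate of \citet{retraq} (Proposition~\ref{prop:main}).

\item \textbf{Derivatives of every order.}
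For a $C^{n+2}$ manifold and a $C^n$ density, the same steps give the rate
$O(\sigma^2)$ in the $C^{n-1}$ norm (Proposition~\ref{prop:higher}).
\end{itemize}

Sections~\ref{sec:structure} and~\ref{sec:method} explain the argument, and
Section~\ref{sec:related} credits the results and techniques that precede it.
Appendix~\ref{app:theory} contains the formal statements and complete proofs,
and can be read directly after Section~\ref{sec:prelim}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Data manifold.}
Let $\M\subset\mathbb R^D$ be a compact embedded submanifold and let
$d(\va):=\operatorname{dist}(\va,\M)$. The reach $\tau$ is the largest radius
for which every point of the open tube $U:=\{d<\tau\}$ has a unique nearest
point $\Pi(\va)\in\M$. For $r<\tau$, the tube $U_r:=\{d\le r\}$ is a compact
subset of $U$. We write $P_T(\vm)$ and $P_N(\vm)$ for the orthogonal projectors
onto the tangent and normal spaces at $\vm\in\M$. Vectors carry the Euclidean
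norm and matrices the operator norm.

\textbf{Derivatives.}
Most functions below depend on an observation $\va\in U$ and a point
$\vm\in\M$. The symbols $\partial_i$, $\partial^\alpha$, and $\nabla$ denote
Euclidean derivatives in the observation. The intrinsic gradient $\gradM$, the
divergence $\divM$, and the volume element $\mathrm d\vm$ refer to $\vm$.

\textbf{Ideal denoiser.}
Let $\mathbf A$ have law $\mu=p(\vm)\dm$ on $\M$, and let
$\mathbf Z\sim\mathcal N(0,I_D)$ be independent of it. For $\sigma>0$, set
\begin{equation}
    \Ropt(\va):=\mathbb E[\mathbf A\mid\mathbf A+\sigma\mathbf Z=\va]
    =\frac{\int_\M\vm\,p(\vm)\,e^{-\|\va-\vm\|^2/(2\sigma^2)}\dm}
          {\int_\M p(\vm)\,e^{-\|\va-\vm\|^2/(2\sigma^2)}\dm},
    \qquad
    \Jopt:=\mathrm D\Ropt.
    \label{eq:denoiser}
\end{equation}
For a flow policy at a fixed context, $\mu$ is the behavior distribution, and
$\Ropt$ is the denoising map of the population-optimal velocity at the flow
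time $t$ with $\sigma=(1-t)/t$.

\section{Geometric Structure of the Denoising Error}
\label{sec:structure}

Normalize the Gaussian kernel so that its maximum over $\M$ is one:
\[
    w(\va,\vm):=\exp\Bigl(\frac{d(\va)^2-\|\va-\vm\|^2}{2\sigma^2}\Bigr),
    \qquad
    W(\va):=\int_\M p\,w\dm .
\]

\textbf{Potential: one function for both errors.}
The gradient of $w$ in the observation is $\sigma^{-2}(\vm-\Pi(\va))\,w$.
Hence $\Ropt-\Pi=\sigma^2\nabla\log W$, and one more derivative gives
$\Jopt-\mathrm D\Pi=\sigma^2\nabla^2\log W$. Because $\mathrm D\Pi$ enters
simply as the derivative of $\Pi$, no formula for it is needed.

\textbf{Transport: move the derivative onto the manifold.}
The gradient of $w$ along $\M$ is $-\sigma^{-2}\vxi\,w$, where
$\vxi:=P_T(\vm)(\vm-\va)$. Shifting $\va$ by $\vxi$ places it on the normal
space through $\vm$, so
\[
    \vm=\Pi(\va+\vxi)\qquad\text{whenever }\|\va-\vm\|<\tau .
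\]
By the fundamental theorem of calculus, $\vm-\Pi(\va)$ is an average of
$\mathrm D\Pi$ applied to $\vxi$. The two gradients of $w$ are therefore related
by a matrix that does not involve $\sigma$. In components,
$\partial_iw=-\langle V_i,\gradM w\rangle$ for tangent fields $V_1,\dots,V_D$.
If $\M$ were flat, $V_i$ would be the tangential part of the $i$-th basis
vector, and the identity would express translation invariance.

\section{Transport-Based Error Bounds}
\label{sec:method}

\subsection{Integration by Parts in Place of Expansion}

For a function $f(\va,\vm)$ supported where $\|\va-\vm\|<\tau$, the transport
identity and the divergence theorem give
\[
    \partial_i\int_\M f\,w\dm
    =\int_\M\bigl(\partial_if+\divM(fV_i)\bigr)\,w\dm .
\]
The right side is an integral of the same form, with no new factor of
$\sigma$. Applying the rule twice to a truncation of $p$ bounds the first two
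derivatives of the truncated integral by a constant times $W$. The part removed
by the truncation is exponentially small relative to $W$, and
Eq.~\eqref{eq:main} follows (Appendix~\ref{app:main}).

\subsection{What Does the Argument Remove?}

The proof of \citet{retraq} has four steps: a tail bound, a uniform family of
graph charts, a Laplace expansion, and a computation of the mean and covariance.
\textbf{Of these, only a tail bound remains.} We do not use the second
fundamental form, a lower bound on the Hessian of the exponent, a rescaling by
$\sigma$, Taylor remainders, or the vanishing of odd moments. We also do not
need to know that $W$ has order $\sigma^{\dim\M}$.
\textbf{The hypotheses come from counting derivatives.} The rule is applied
twice, so $p$ and $V_i$ must be $C^2$. The fields $V_i$ are built from
$\mathrm D\Pi$, which is $C^2$ when $\M$ is $C^4$.

\section{Related Work}
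\label{sec:related}

\paragraph{Small-noise geometry of denoisers.}
Proposition~\ref{prop:main} is the theorem of \citet{retraq}, and our
contribution is its proof. Earlier, \citet[Theorem~1]{landingscore} obtained
both approximations at the rate $O(\sigma|\log\sigma|^3)$ for a $C^3$ manifold
and density, by Laplace's method. For the uniform measure, \citet{liyao} and
\citet{chenliyao} factor $e^{-d^2/(2\sigma^2)}$ out of the smoothed density and
differentiate the logarithm of what remains. Theorems~3.4 and~3.5 of the latter
paper imply Eq.~\eqref{eq:main} for the uniform measure on a $C^6$ manifold, and
its Corollary~3.2 controls one further derivative. Our function $W$ comes from
this same factorization. Those papers analyze it by Taylor expansion in
exponential coordinates, whereas we bound its derivatives without approximating
it. Related expansions treat the posterior mean to second order~\citep{ribas},
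boundaries and corners~\citep{brosse}, and $C^2$ manifolds in tubes of radius
$O(\sigma)$~\citep{qiaoyao}.

\paragraph{Integration by parts.}
The tools we use are classical. In the method of stationary phase, an amplitude
that is a multiple of the gradient of the phase gains a power of the small
parameter after integration by parts~\citep[Section~7.7]{hormander}. Stein's
identity~\citep{stein} is the Gaussian case. Writing a difference as an averaged
derivative times a displacement is Hadamard's lemma, and trading a parameter
derivative for a vector field is the device of \citet{moser}. What we add is
the use of $\vm=\Pi(\va+\vxi)$ to write such a field explicitly, without
coordinates and up to the reach. We know of no earlier proof of
Eq.~\eqref{eq:main} along these lines.

\section{Conclusion}
\label{sec:conclusion}

Near the data manifold, a change in the observation can be offset by a motion
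along the manifold that is the same at every noise level. Together with the
divergence theorem, this shows that the ideal denoiser approximates the
projection, and its Jacobian the derivative of the projection, to order
$\sigma^2$.

\paragraph{Limitations and future work.}
As in the original theorem, the constant comes from compactness, and we do not
track its dependence on dimension or curvature. The proof also relies on the
absence of a boundary. Keeping the boundary term in the divergence theorem may
give a similar treatment of manifolds with boundary.

\section*{AI Use Statement}

The proof and the text were produced by an AI model. They have not been checked
with a proof assistant.

\appendix

\section{Theoretical Results}
\label{app:theory}

Appendix~\ref{app:transport} proves the transport identity, and
Appendix~\ref{app:main} deduces the main theorem from it.
Appendix~\ref{app:extensions} records two consequences.

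\paragraph{Assumptions.}
The hypotheses are those of \citet{retraq}.
\begin{enumerate}
    \item[(A1)] The embedded submanifold $\M\subset\mathbb R^D$ is compact, of
    class $C^4$, and has no boundary. Its reach is $\tau>0$.
    \item[(A2)] The probability measure $\mu$ equals $p(\vm)\dm$ for a strictly
    positive $p\in C^2(\M)$.
\end{enumerate}

\paragraph{Standard facts.}
The proofs use three outside results. They hold for every compact embedded
$C^\ell$ submanifold without boundary, $\ell\ge2$.
\begin{enumerate}
    \item[(F1)] The projection $\Pi$ is $C^{\ell-1}$ on
    $U$~\citep{dudekholly,leobacher}.
    \item[(F2)] If $\boldsymbol\nu$ is normal to $\M$ at $\vm$ and
    $\|\boldsymbol\nu\|<\tau$, then
    $\Pi(\vm+\boldsymbol\nu)=\vm$~\citep[Theorem~4.8(12)]{federer}.
    \item[(F3)] Every $C^1$ tangent vector field $X$ satisfies
    $\int_\M\divM X\dm=0$, whether or not $\M$ is
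    orientable~\citep[\S7]{simon}.
\end{enumerate}

\subsection{A Transport Identity for the Gaussian Kernel}
\label{app:transport}

On $U\times\M$, define
\[
    w(\va,\vm):=\exp\Bigl(\frac{d(\va)^2-\|\va-\vm\|^2}{2\sigma^2}\Bigr),
    \qquad
    \vxi(\va,\vm):=P_T(\vm)(\vm-\va).
\]
The vector $\va-\Pi(\va)$ is normal to $\M$ at $\Pi(\va)$, and the range of
$\mathrm D\Pi(\va)$ is tangent there. Differentiating
$d(\va)^2=\|\va-\Pi(\va)\|^2$ therefore gives $\nabla(d^2/2)=\va-\Pi(\va)$.
Consequently,
\begin{equation}
    \partial_iw=\sigma^{-2}\bigl(m_i-\Pi_i(\va)\bigr)\,w,
    \qquad
    \gradM w=-\sigma^{-2}\,\vxi\,w,
    \label{eq:gradients}
\end{equation}
where $m_i$ and $\Pi_i$ are the Euclidean components of $\vm$ and $\Pi$.

\begin{proposition}[Transport identity]
\label{prop:transport}
Assume \textup{(A1)}, and let
$\Omega:=\{(\va,\vm)\in U\times\M:\|\va-\vm\|<\tau\}$. For $i=1,\dots,D$, the
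formula
\[
    V_i(\va,\vm):=P_T(\vm)\int_0^1(\nabla\Pi_i)(\va+s\vxi)\,\mathrm ds
\]
defines a $C^2$ map on $\Omega$ that is tangent to $\M$ at $\vm$ and does not
depend on $\sigma$. For every $\sigma>0$,
\begin{equation}
    \partial_iw=-\langle V_i,\gradM w\rangle\qquad\text{on }\Omega .
    \label{eq:transport}
\end{equation}
\end{proposition}

\begin{proof}
For $(\va,\vm)\in\Omega$ and $s\in[0,1]$, the vector
\[
    \va+s\vxi-\vm=P_N(\vm)(\va-\vm)+(1-s)\,P_T(\vm)(\va-\vm)
\]
has norm at most $\|\va-\vm\|<\tau$. So $\va+s\vxi\in U$ and $V_i$ is well
defined. It is $C^2$ because $P_T$ is $C^3$ and, by (F1), $\nabla\Pi_i$ is
$C^2$. At $s=1$ the displayed vector is normal at $\vm$, so (F2) gives
$\Pi(\va+\vxi)=\vm$. Since $\vxi$ is tangent at $\vm$,
\[
    m_i-\Pi_i(\va)
    =\int_0^1\bigl\langle(\nabla\Pi_i)(\va+s\vxi),\vxi\bigr\rangle\,\mathrm ds
    =\langle V_i,\vxi\rangle .
\]
Multiply by $\sigma^{-2}w$ and use Eq.~\eqref{eq:gradients}.
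\end{proof}

\subsection{Approximation of the Projection and Its Derivative}
\label{app:main}

\begin{proposition}[Main theorem; Proposition~3 of \citealp{retraq}]
\label{prop:main}
Assume \textup{(A1)--(A2)} and let $0<r<\tau$. There is a constant
$C=C(\M,p,r)$ such that, for every $\sigma>0$ and every $\va\in U_r$,
\[
    \|\Ropt(\va)-\Pi(\va)\|\le C\sigma^2,
    \qquad
    \|\Jopt(\va)-\mathrm D\Pi(\va)\|\le C\sigma^2 .
\]
For $\va\in\M$, the second bound reads $\|\Jopt(\va)-P_T(\va)\|\le C\sigma^2$.
\end{proposition}

\begin{proof}
Constants depend only on $\M$, $p$, and $r$. All integrals are over the compact
manifold $\M$, so we may differentiate under the integral sign.

\emph{Step 1: reduction.}
Let $W(\va):=\int p\,w\dm>0$. By Eq.~\eqref{eq:denoiser},
$\Ropt=W^{-1}\int\vm\,p\,w\dm$. Eq.~\eqref{eq:gradients} then gives the first of
the following identities on $U$, and the second is its derivative:
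\begin{equation}
    \Ropt-\Pi=\sigma^2\,\frac{\nabla W}{W},
    \qquad
    \Jopt-\mathrm D\Pi
    =\sigma^2\Bigl(\frac{\nabla^2W}{W}-\frac{\nabla W\,\nabla W^\top}{W^2}\Bigr).
    \label{eq:potential}
\end{equation}
It thus suffices to prove
\begin{equation}
    |\partial^\alpha W|\le C\,W
    \qquad\text{on }U_r,\text{ for }|\alpha|\le2\text{ and all }\sigma>0 .
    \label{eq:goal}
\end{equation}
Fix $r<r_1<r_2<\tau$ and a smooth function $\chi$ on $\mathbb R^D$ that equals
$1$ on $\{\|\vx\|\le r_2\}$ and has compact support in $\{\|\vx\|<\tau\}$. Put
$u(\va,\vm):=\chi(\va-\vm)\,p(\vm)$ and split
\[
    W=W_{\mathrm{near}}+W_{\mathrm{far}},
    \qquad
    W_{\mathrm{near}}:=\int u\,w\dm,
    \qquad
    W_{\mathrm{far}}:=\int\bigl(1-\chi(\va-\vm)\bigr)\,w\,p\dm .
\]

\emph{Step 2: the near part.}
Let $f\in C^1(U\times\M)$ have its support in $\Omega$. Extend $fV_i$ by zero
outside $\Omega$, and set $L_if:=\partial_if+\divM(fV_i)$. By
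Eq.~\eqref{eq:transport},
\[
    \partial_i(fw)=(L_if)\,w-\divM(fwV_i),
\]
so (F3) gives
\begin{equation}
    \partial_i\int f\,w\dm=\int(L_if)\,w\dm .
    \label{eq:ibp}
\end{equation}
The function $u$ is $C^2$ with support in $\Omega$. Since $V_i$ is $C^2$, the
function $L_iu$ is $C^1$, and its support lies in that of $u$. We may therefore
apply Eq.~\eqref{eq:ibp} twice:
\[
    \partial_iW_{\mathrm{near}}=\int(L_iu)\,w\dm,
    \qquad
    \partial_j\partial_iW_{\mathrm{near}}=\int(L_jL_iu)\,w\dm .
\]
The functions $u$, $L_iu$, and $L_jL_iu$ are continuous and independent of
$\sigma$. As $\min p>0$, their absolute values are at most $Cp$ on the compact
set $U_r\times\M$. Hence $|\partial^\alpha W_{\mathrm{near}}|\le CW$ on $U_r$
for $|\alpha|\le2$.

\emph{Step 3: the far part.}
Let $\va\in U_r$ and $|\alpha|\le2$. The derivative
$\partial^\alpha[(1-\chi(\va-\vm))\,w]$ vanishes where $\|\va-\vm\|<r_2$.
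Elsewhere its absolute value is at most $C(1+\sigma^{-4})\,w$, by
Eq.~\eqref{eq:gradients} and the boundedness of $\vm-\Pi$ and $\mathrm D\Pi$ on
$U_r\times\M$. Therefore
\[
    |\partial^\alpha W_{\mathrm{far}}(\va)|
    \le C(1+\sigma^{-4})\,e^{(d(\va)^2-r_2^2)/(2\sigma^2)} .
\]
Cover $\M$ by finitely many open balls of diameter $r_1-r$ centered on $\M$, and
let $c>0$ be the least of their $\mu$-masses. One of these balls contains
$\Pi(\va)$, and all its points are within distance $r_1$ of $\va$. Thus
$W(\va)\ge c\,e^{(d(\va)^2-r_1^2)/(2\sigma^2)}$, and
\[
    \frac{|\partial^\alpha W_{\mathrm{far}}(\va)|}{W(\va)}
    \le\frac Cc\,(1+\sigma^{-4})\,e^{-(r_2^2-r_1^2)/(2\sigma^2)} .
\]
The right side is bounded over $\sigma>0$. This proves Eq.~\eqref{eq:goal} and
both bounds.

Finally, $\Pi$ is the identity on $\M$ and, by (F2), is constant along short
normal segments. So $\mathrm D\Pi=P_T$ on $\M$, which gives the last assertion.
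\end{proof}

\paragraph{Sharpness of the rate.}
For the uniform measure on the unit circle, Eq.~\eqref{eq:denoiser} gives
$\Ropt(\va)=\lambda(\|\va\|/\sigma^2)\,\Pi(\va)$. Here $\lambda=I_1/I_0$ is a
ratio of modified Bessel functions, and $\lambda(x)=1-1/(2x)+O(x^{-2})$ as
$x\to\infty$~\citep[9.7.1]{as}. On the circle, both $\Ropt-\Pi$ and its
tangential derivative therefore have norm $\sigma^2/2+O(\sigma^4)$. Neither
exponent in Proposition~\ref{prop:main} can be improved.

\subsection{Higher Derivatives and Learned Flows}
\label{app:extensions}

\begin{proposition}[Derivatives of every order]
\label{prop:higher}
Let $n\ge1$, and assume \textup{(A1)--(A2)} with $C^{n+2}$ in place of $C^4$ and
$C^n$ in place of $C^2$. For $0<r<\tau$, there is a constant $C=C(\M,p,r,n)$
such that $\|\partial^\alpha(\Ropt-\Pi)\|\le C\sigma^2$ on $U_r$ for all
$|\alpha|\le n-1$ and all $\sigma>0$.
\end{proposition}

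\begin{proof}
Now $P_T$ and $\Pi$ are $C^{n+1}$, so the proof of
Proposition~\ref{prop:transport} gives Eq.~\eqref{eq:transport} with
$V_i\in C^n$. Since $u\in C^n$, Step~2 can apply Eq.~\eqref{eq:ibp} $n$ times.
Step~3 holds for $|\alpha|\le n$ with $\sigma^{-2n}$ in place of $\sigma^{-4}$.
So the ratios $\partial^\alpha W/W$, $|\alpha|\le n$, are bounded on $U_r$
uniformly in $\sigma$. Every derivative of $\nabla W/W$ of order at most $n-1$
is a fixed polynomial in these ratios, and the claim follows from the first
identity in Eq.~\eqref{eq:potential}.
\end{proof}

\paragraph{Learned velocities.}
For completeness, we repeat the passage to a learned flow, which is due to
\citet[Proposition~4]{retraq}. Fix $t\in(0,1)$, and let $\sigma=(1-t)/t$,
$\mathbf X=t\mathbf A+(1-t)\mathbf Z$, and
$v^\star(\vx)=\mathbb E[\mathbf A-\mathbf Z\mid\mathbf X=\vx]$. From
$\mathbf A=\mathbf X+(1-t)(\mathbf A-\mathbf Z)$ we get
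$\Ropt(\va)=t\va+(1-t)\,v^\star(t\va)$. A differentiable velocity
$v^\star+\mathbf e$ therefore has the denoising map
$R(\va)=\Ropt(\va)+(1-t)\,\mathbf e(t\va)$. By Proposition~\ref{prop:main}, for
$\va\in U_r$,
\[
    \|R(\va)-\Pi(\va)\|\le C\sigma^2+(1-t)\,\|\mathbf e(t\va)\|,
    \qquad
    \|\mathrm DR(\va)-\mathrm D\Pi(\va)\|
    \le C\sigma^2+t(1-t)\,\|\mathrm D\mathbf e(t\va)\| .
\]

\end{document}
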